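# THE COST OF NON-IDENTICAL DISTRIBUTIONS IN ESTIMATING THE AVERAGE OF DENSITIES AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Let $X_1,\dots,X_n$ be independent, with unknown densities $p_1,\dots,p_n$ in a family $\mathscr F$, and put $\bar p=n^{-1}\sum p_j$. Prompted by the sequence-compound problem of Susarla (1974), Susarla and Kumar (1975) estimated the partial derivatives of $\bar p$ by kernels; see also Singh (1974). They obtained the same rate of convergence as for identically distributed observations.

This agreement has since been verified for one method after another. It holds for Hellinger tests (Birgé (1984)), for entropy bounds on maximum likelihood (Zhang (2009), Han, Shetty and Shkrob (2026)), and for the empirical distribution on a finite set (Garg, Pabbaraju, Shiragur and Valiant (2023)). Kontorovich (2026) compares two product measures with their averaged versions. The closest general result is that of Han and Niles-Weed (2024), who compare the permuted observations with an i.i.d. sample in terms of the $\chi^2$-capacity of $\mathscr F$. Imitating an i.i.d. sample can, however, be polynomially expensive. Garg et al. show that testing whether $\bar p$ is uniform on $M$ points takes order $M$ observations, against $\sqrt M$ in the i.i.d. case.

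We ask whether the agreement holds for the *best possible* accuracy, whatever the family and the norm. Let $T$ be any affine map into a separable Banach space, such as a partial derivative. Let $R(n)$ be the minimax risk for $T(\bar p)$, and $r(n)$ the minimax risk for $T(p)$ from an i.i.d. sample, with $p$ in the convex hull of $\mathscr F$. Our results are as follows.

1. If the densities are bounded by a fixed power of $n$ relative to some probability measure, or satisfy a weaker tail condition, then for every $T$ and every norm
$$R(n)\le C(\log n)^3\,r(n)$$
(Theorem 3.1). This covers derivatives of uniformly bounded densities on $R^k$ with a uniformly bounded moment (Corollary 3.1).
2. For estimating $\bar p$ under Kullback–Leibler loss, the cost is at most an absolute constant, with no assumption on $\mathscr F$ (Theorem 3.2).
3. For norms the cost need not be constant. There are convex families of densities bounded by $n$ with $R(n)/r(n)\ge c\log n/\log\log n$ (Theorem 4.1).
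4. If the tail condition is dropped, the necessary sample size can be squared, even for a convex family and $L_1$ loss. Nothing worse can happen (Theorem 4.2).

Section 2 fixes notation. Section 3 proves the comparisons, Section 4 constructs the two families, and Section 5 contains some remarks.

## 2. Notation

Densities are taken with respect to a $\sigma$-finite measure $\mu$ on a standard Borel space. The set of finite mixtures of members of $\mathscr F$ is $\mathscr C$, and $T$ is an affine map from $\mathscr C$ into a separable Banach space $\mathbb B$. Fix $\alpha\in[1,2]$ and write $\|Z\|_\alpha=(E\|Z\|^\alpha)^{1/\alpha}$. Allowing randomized estimators, define
$$R(n)=\inf_{\hat T}\sup_{p_1,\dots,p_n\in\mathscr F}\|\hat T(X^n)-T(\bar p)\|_\alpha,\qquad r(n)=\inf_{\hat T}\sup_{p\in\mathscr C}\|\hat T(Y^n)-T(p)\|_\alpha ,$$
where $X^n=(X_1,\dots,X_n)$ and $Y^n$ is i.i.d. with density $p$. Sample size $0$ is allowed in $r$.

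Put $K(p,q)=\int p\log(p/q)$ and $h^2(p,q)=\int(\sqrt p-\sqrt q)^2\le K(p,q)$. The minimax values of $EK(\bar p,\hat p)$ and $EK(p,\hat p)$ in the two problems are $R^*(n)$ and $r^*(n)$. Mutual information is denoted by $I$. Unless otherwise stated, $C$ and $c$ are positive absolute constants.

We use two elementary facts. If $Z'$ and the density $g$ are $\mathscr H$-measurable, and $Q=E[P\mid\mathscr H]$, then
$$\|Z-E[Z\mid\mathscr H]\|_\alpha\le2\|Z-Z'\|_\alpha,\qquad EK(P,g)=EK(P,Q)+EK(Q,g).\tag{2.1}$$
In particular, let $P$ be a random mixture of finitely many fixed members of $\mathscr C$, and let $\mathscr H$ contain $m$ observations that are i.i.d. from $P$ given $P$. Then
$$\|T(P)-T(Q)\|_\alpha\le2r(m),\qquad EK(P,Q)\le r^*(m).\tag{2.2}$$

All priors have finite support. When $\theta=(p_1,\dots,p_n)$ has an exchangeable prior, $\mathscr G_t$ is the $\sigma$-field generated by the multiset $\{p_1,\dots,p_n\}$, by $p_1,\dots,p_t$ and by $X^t$. Put
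$$P_t=(n-t)^{-1}\sum_{j>t}p_j,\qquad Q_t=E[P_t\mid X^t].$$
Given $\mathscr G_t$, the remaining densities are in uniformly random order. Hence $X_{t+1}$ has density $P_t$ given $\mathscr G_t$, and density $Q_t$ given $X^t$.

## 3. Results

Two conditions on $\mathscr F$ will appear. The second is used only for the reverse comparison.

$(B_1)$ There are a density $q$ and a number $\Lambda\ge\log n$ such that
$$\sup_{p\in\mathscr F}\int p\log_+\frac{p}{e^\Lambda q}\le n^{-3}.$$

$(B_2)$ Either $\mathscr F$ is convex, or all its members are at least a fixed $g\ge0$ with $\int g>0$.

By convexity, $(B_1)$ extends to $\mathscr C$. It holds whenever $p\le e^\Lambda q$ for all $p\in\mathscr F$.

### 3a. Preliminary lemmas

**LEMMA 3.1.** *If $T(\mathscr C)$ is bounded, $R(n)$ is at most twice the supremum of $\inf_{\hat T}\|\hat T-T(\bar p)\|_\alpha$ over exchangeable priors. Also, $R^*(n)$ is the supremum of the Bayes risks over exchangeable priors, and $r^*(n)$ is the supremum of the Bayes risks over priors on $\mathscr C$.*

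PROOF. We use the minimax theorem in the following form (see Le Cam (1986), Chapter 2). If the functions $f_\theta:D\to[0,\infty]$ are convex and lower semicontinuous on a compact convex set, then $\inf_D\sup_\theta f_\theta=\sup_\pi\inf_D\int f_\theta\,d\pi$, over finitely supported $\pi$. Symmetrizing a prior cannot reduce its Bayes risk, which is concave and invariant under permutations.

For $R(n)$, embed $\mathbb B$ isometrically in $\ell_\infty$. Let $D$ consist of the rules whose coordinates are bounded by $\sup\|T(p)\|$. This is a product of weak\* compact balls of $L_\infty(\mu^n)$. The $\alpha$-norm of the error is a supremum of continuous affine functions on $D$, so the theorem applies to its $\alpha$th power. Replacing a rule by an almost nearest point of a countable dense subset of $\mathbb B$ costs a factor 2.

For the other two risks, take $\mu$ to be a probability measure and write the estimate as $s(x^n,\cdot)^2$. The set of $s\ge0$ with $\int s(x^n,y)^2d\mu(y)\le1$ a.e. is convex and weakly compact in $L_2(\mu^{n+1})$. The risk is convex in $s$. It is norm lower semicontinuous by Fatou's lemma and the lower semicontinuity of $K$, and so it is weakly lower semicontinuous. Restoring any missing mass only lowers it. ∎

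**LEMMA 3.2.** *For $0\le m\le n$ and $n\ge1$, $r(m)\le4n\,r(n)/(m+1)$. In particular, $T(\mathscr C)$ has diameter at most $8n\,r(n)$.*

PROOF. Fix $p_0\in\mathscr C$ and put $\lambda=(m+1)/(2n)$. Generate $n$ observations from $(1-\lambda)p_0+\lambda p$ by tossing $n$ coins. With probability at least $1/2$, at most $m$ observations come from $p$. Conditioning the coins on this event at most doubles the risk, and the conditioned sample can be produced from $m$ observations from $p$. Now subtract $(1-\lambda)T(p_0)$ from the estimate and divide by $\lambda$. Finally, the diameter is at most $2r(0)$. ∎

**LEMMA 3.3.** *Let $f_1,\dots,f_N\in\mathscr C$ have average $f$. Let $f_S$ be their average over a uniformly random set $S$ of a fixed size at least $2m$, where $m\ge1$. Then*
$$\|T(f_S)-T(f)\|_\alpha\le4r(m),\qquad EK(f_S,f)\le2r^*(m).$$

PROOF. Fill $2m$ slots with indices drawn with replacement, and let $W$ be the average of the corresponding densities. Draw $m$ observations from $W$ by choosing a slot for each. Enlarge the set of chosen slots to size $m$ without looking at their contents. Let $A$ be the average over these slots and $A'$ the average over the others.

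Then $W=(A+A')/2$, the densities $A,A'$ are i.i.d., and $A'$ is independent of the pair formed by $A$ and the observations. By (2.2),
$$\tfrac12\|T(A')-T(f)\|_\alpha\le2r(m),\qquad EK\big(W,\tfrac12(A+f)\big)\le r^*(m).$$
The first inequality gives $\|T(W)-T(f)\|_\alpha\le4r(m)$. In the second, interchange $A$ and $A'$ and average over $A'$. Joint convexity gives $EK(\frac12(A+f),f)\le r^*(m)$, and then (2.1) gives $EK(W,f)\le2r^*(m)$.

To finish, we use the comparison of Hoeffding (1963). Enlarge the set of indices drawn, at random, to a set $S$ of the required size. By symmetry $E[W\mid S]=f_S$, and Jensen's inequality applies. ∎

### 3b. Estimation in an arbitrary norm

**THEOREM 3.1.** *Let $n\ge3$ and let $\mathscr F$ satisfy $(B_1)$. Then, for every $\mathbb B$ and $T$,*
$$R(n)\le C\log n\;\, r\Big(\Big\lfloor\frac{n}{C\Lambda\log n}\Big\rfloor\Big),\qquad\text{and hence}\qquad R(n)\le C\Lambda(\log n)^2\,r(n).$$

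REMARK. The proof follows the difference $\xi$ between the target and a posterior copy of it, together with a message about $\xi$. The message is repeatedly replaced by a simulated i.i.d. sample. Each replacement halves its information content and shortens the conditional mean of $\xi$ by only a multiple of the i.i.d. risk.

The use of the chain rule to find an uninformative observation is familiar from Yang and Barron (1999) and Raghavendra and Tan (2012). The summation over scales of information is in the spirit of chaining (Asadi, Abbe and Verdú (2018)).

PROOF. The second inequality follows from the first by Lemma 3.2. Put
$$J=\lceil3\log_2n\rceil,\qquad \ell=\lfloor n/(2J)\rfloor,\qquad m=\lfloor\ell/(1200\Lambda)\rfloor .$$
It suffices to show that $R(n)\le40(J+2)r(m)$. Since $R(n)\le r(0)$, we may assume $m\ge1$ and $r(m)<\infty$. Then $T(\mathscr C)$ is bounded, by Lemma 3.2.

*Step 1: a divergence bound.* For a density $Q$, let $\tilde Q=(1-n^{-3})Q+n^{-3}q$. As in Haussler and Opper (1997), this smoothing gives
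$$K(a,\tilde Q)\le73\Lambda\,\big(h^2(a,Q)+n^{-3}\big),\qquad a\in\mathscr C.\tag{3.1}$$
To check it, treat $u\le4$ and $u>4$ separately to obtain, for $A\ge e$,
$$u\log u-u+1\le9(\log A)(\sqrt u-1)^2+u\log_+(u/A).$$
Take $u=a/\tilde Q$ and $A=n^3e^\Lambda$, and integrate against $\tilde Q$. Then use $\log A\le4\Lambda$, condition $(B_1)$, and $h^2(a,\tilde Q)\le h^2(a,Q)+2n^{-3}$.

*Step 2: messages.* Fix an exchangeable prior and put $N=\lfloor n/2\rfloor$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $X^N$. Then $(\theta',X^N)$ has the law of $(\theta,X^N)$, and we define $\bar p',P'_t,\mathscr G'_t$ from it. Put
$$\xi=T(\bar p)-T(\bar p'),\qquad \Omega=(\theta,\theta',X^N).$$
Then $E[\xi\mid X^t]=0$ for $t\le N$. The error of the estimator $E[T(\bar p)\mid X^N]$ is $E[\xi\mid\theta,X^N]$. By Lemma 3.1, it is therefore enough to prove
$$\|\xi\|_\alpha\le20(J+2)r(m).\tag{3.2}$$

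A *message* is any random variable $V$ defined jointly with $\Omega$. It may depend on all of $X^N$. Its information and its value at time $t\le N$ are
$$\rho(V,t)=I(V;\Omega\mid X^t),\qquad \phi(V,t)=\|E[\xi\mid V,X^t]\|_\alpha .$$
By Jensen's inequality, $\phi(V,t)$ is nondecreasing in $t$.

*Step 3: replacing a message.* The densities
$$a_t=E[P_t\mid V,X^t],\qquad a'_t=E[P'_t\mid V,X^t]$$
belong to $\mathscr C$. Given $(V,\Omega)$, draw independent i.i.d. samples of size $m$ from $a_t$ and from $a'_t$. Call the pair of samples $V^{(t)}$.

Write $D=E[\xi\mid V,X^t]$ and $\mathscr H=\sigma(V^{(t)},X^t)$. The new message is independent of $\Omega$ given $(V,X^t)$, so $E[\xi\mid\mathscr H]=E[D\mid\mathscr H]$. Lemma 3.3, applied to $P_t$ and to $P'_t$, gives
$$\|D-T(a_t)+T(a'_t)\|_\alpha\le8r(m).$$
By (2.1) and (2.2), $\|D-E[D\mid\mathscr H]\|_\alpha\le16r(m)+4r(m)$. Thus
$$\phi(V^{(t)},t)\ge\phi(V,t)-20r(m).\tag{3.3}$$
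Moreover, for any $X^t$-measurable density $g$,
$$\rho(V^{(t)},t)\le I(V^{(t)};V\mid X^t)\le m\,E\big[K(a_t,g)+K(a'_t,g)\big].\tag{3.4}$$

*Step 4: choosing the time.* Suppose that $\rho=\rho(V,s)$ is finite and $s+\ell\le N$. Let $c_t$ be the density of $X_{t+1}$ given $(V,X^t)$. Then
$$EK(c_t,Q_t)=I(V;X_{t+1}\mid X^t),\qquad EK(c_t,a_t)\le I(V;X_{t+1}\mid\mathscr G_t).$$
To see the inequality, note that its right side is the expected divergence of the law of $X_{t+1}$ given $(V,\mathscr G_t)$ from $P_t$. Average both arguments given $(V,X^t)$ and use joint convexity.

We have $\sigma(X^s)\subset\mathscr G_s\subset\dots\subset\mathscr G_N\subset\sigma(\Omega)$. By the chain rule, each of the two information terms therefore has sum at most $\rho$ over $s\le t<N$. The same holds with $a'_t$ and $\mathscr G'_t$. Since $h^2(a_t,Q_t)\le2K(c_t,a_t)+2K(c_t,Q_t)$, some nonrandom $t\in[s,s+\ell)$ satisfies
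$$E\big[h^2(a_t,Q_t)+h^2(a'_t,Q_t)\big]\le8\rho/\ell .$$
Use (3.4) with $g=\tilde Q_t$, together with (3.1), (3.3) and the monotonicity of $\phi$. We obtain
$$\rho(V^{(t)},t)\le73\Lambda m\Big(\frac{8\rho}{\ell}+\frac2{n^3}\Big)\le\frac\rho2+\frac1{n^2},\qquad \phi(V^{(t)},t)\ge\phi(V,s)-20r(m).\tag{3.5}$$

*Step 5: iteration.* Apply Step 3 to $V=(\theta,\theta')$ at time $0$, with $g=q$. The new message has value at least $\|\xi\|_\alpha-20r(m)$ and information at most $2m(\Lambda+1)\le n$. Since $J\ell\le N$, we may now apply (3.5) $J$ times. This yields a message $V$ and a time $t\le N$ with
$$\rho(V,t)\le3n^{-2},\qquad \phi(V,t)\ge\|\xi\|_\alpha-20(J+1)r(m).$$
On the other hand, $E[\xi\mid X^t]=0$, and $\|\xi\|\le8n\,r(n)$ by Lemma 3.2. Pinsker's inequality and $\alpha\le2$ give
$$\phi(V,t)\le8n\,r(n)\sqrt{2\rho(V,t)}\le20r(m).$$
This proves (3.2). ∎

### 3c. Partial derivatives of the average

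**COROLLARY 3.1.** *Let $\mathscr F$ consist of Lebesgue densities on $R^k$ with $p\le M$ and $\int|x|^\beta p(x)\,dx\le M$, where $\beta>0$. Then, for every $T$ and $n\ge3$,*
$$R(n)\le C(k,\beta,M)\,(\log n)^3\,r(n).$$
*If $(B_2)$ also holds, then $r(n)\le C(\mathscr F)R(n)$.*

NOTE. One may take $T(p)$ to be any mixed partial derivative, in $L_u$ ($1\le u<\infty$) or in $C_0(R^k)$, provided the derivatives lie in that space. The family may carry any smoothness, shape or mixture constraints. Under $(B_2)$, the two problems have the same minimax exponent. All the conditions hold for $k$-variate normal densities with covariance $I$ and bounded means.

PROOF. Take $q(x)$ proportional to $(1+|x|)^{-k-1}$ and $\gamma=\beta/(k+1)$. Then $\int p(p/q)^\gamma$ is bounded on $\mathscr F$. Since $\log_+u\le u^\gamma/\gamma$, condition $(B_1)$ holds with $\Lambda=C(k,\beta,M)\log n$, and Theorem 3.1 applies.

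If $\mathscr F$ is convex, then $r(n)\le R(n)$ trivially. Otherwise put $\tau=\int g$. For $p\in\mathscr C$, draw the $p_j$ independently from a mixing distribution of $p$, so that the $X_j$ are i.i.d. from $p$. Generate $X_j$ from $g/\tau$ when an independent Bernoulli($\tau$) variable $\epsilon_j$ equals 1, and from $(p_j-g)/(1-\tau)$ otherwise.

Condition on the data, on the $\epsilon_j$, and on those $p_j$ with $\epsilon_j=0$. By (2.1),
$$\Big\|n^{-1}\sum\epsilon_j\big(T(p_j)-T(p)\big)\Big\|_\alpha\le2R(n).$$
Averaging over the $\epsilon_j$ gives $\|T(\bar p)-T(p)\|_\alpha\le2R(n)/\tau$. Hence $r(n)\le(1+2/\tau)R(n)$. ∎

### 3d. Kullback–Leibler loss

We first need an analogue of Lemma 3.2.

**LEMMA 3.4.** *For $0\le m\le n$ and $n\ge1$, $r^*(m)\le Cn^2r^*(n)/(m+1)^2$.*

PROOF. We have $K(p,q)=\int\kappa(p,q)$, where
$$\kappa(x,y)=x\log\frac xy-x+y=(x-y)^2\int_0^1\frac{(1-s)\,ds}{sx+(1-s)y}\ge\frac{(x-y)^2}{2\max(x,y)}.\tag{3.6}$$
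Direct calculation gives
$$\kappa(x,z)=\kappa(x,y)+\frac xy\kappa(y,z)+\frac{(x-y)(y-z)}y.$$
Let $x\le2y$. If $z\le2y$, the last term is at most $2\kappa(x,y)+2\kappa(y,z)$. If $z>2y$, it is at most $z-y\le4\kappa(y,z)$. Hence
$$\kappa(x,z)\le3\kappa(x,y)+6\kappa(y,z)\qquad(x\le2y).\tag{3.7}$$

Give $P\in\mathscr C$ a prior with mean $f$, and let $Y_1,Y_2,\dots$ be i.i.d. from $P$. Put $F_t=E[P\mid Y^t]$ and $b_t=EK(P,F_t)<\infty$. For $t\le n$, let $\lambda=(t+1)/(2n)$ and
$$W=(1-\lambda)f+\lambda P,\qquad W'=(1-\lambda)f+\lambda F_t .$$
In a sample of size $n$ from $W$, at most $t$ observations come from $P$ with probability at least $1/2$, independently of $P$. So (2.2) gives $EK(W,W')\le2r^*(n)$.

Put $U=(23P+f)/24$ and $U'=(23F_t+f)/24$. Then $U\ge W/24$, $U'\ge W'/24$ and $|U-U'|\le|W-W'|/\lambda$. By (3.6), $K(U,U')\le24\lambda^{-2}K(W,W')$. By convexity, $EK(P,U)\le b_0/24$. Therefore (3.7) gives
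$$b_t\le EK(P,U')\le b_0/8+Cn^2r^*(n)/(t+1)^2.$$
Applied to the posterior given $Y^s$, this yields $b_{s+t}\le b_s/8+Cn^2r^*(n)/(t+1)^2$. Take $s=\lfloor m/2\rfloor$ and $t=m-s$. Then $w=\max_{m\le n}(m+1)^2b_m$ satisfies $w\le w/2+4Cn^2r^*(n)$. Lemma 3.1 completes the proof. ∎

**THEOREM 3.2.** *For every family $\mathscr F$ and every $n\ge1$, $R^*(n)\le Cr^*(n)$. If $\mathscr F$ is convex, then also $r^*(n)\le R^*(n)$.*

PROOF. The second statement is trivial. For $n<32$, the first follows from $R^*(n)\le r^*(0)$ and Lemma 3.4. Let $n\ge32$, fix an exchangeable prior, and put
$$D_t=EK(P_t,Q_t)=I(\mathscr G_t;X_{t+1}\mid X^t).$$

Suppose $m\ge1$ and $s+8m\le n/2$. Given $(\theta,X^n)$, let $V$ be an i.i.d. sample of size $m$ from $P_s$. Then
$$I(V;X^n\mid X^s)\le I(V;\mathscr G_s\mid X^s)\le mD_s.$$
So some $t\in[s,s+8m)$ has $I(V;X_{t+1}\mid X^t)\le D_s/8$.

Given $(\mathscr G_t,V)$, the density of $X_{t+1}$ is still $P_t$, and $E[P_t\mid\mathscr G_s,V]=P_s$. Put $g=E[P_s\mid V]$. By (2.1), (2.2) and Lemma 3.3,
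$$I(\mathscr G_t;X_{t+1}\mid X^t,V)\le EK(P_t,g)=EK(P_t,P_s)+EK(P_s,g)\le3r^*(m).$$
The chain rule now gives
$$D_t\le D_s/8+3r^*(m).\tag{3.8}$$

Choose $J$ with $n/64<2^J\le n/32$. Starting from $D_0\le r^*(0)$, apply (3.8) with $m=1,2,4,\dots,2^J$. By Lemma 3.4, we reach a time $t<n/2$ with
$$D_t\le8^{-J-1}r^*(0)+3\sum_{j=0}^J8^{j-J}r^*(2^j)\le Cr^*(n).$$

Let $P_S$ be the average over a fixed set $S\subset\{t+1,\dots,n\}$ of size at least $\lfloor n/2\rfloor$. By (2.1) and Lemmas 3.3 and 3.4,
$$EK(P_S,Q_t)=EK(P_S,P_t)+D_t\le Cr^*(n).$$
Divide the indices into two nearly equal halves. By exchangeability, the average over each half can be estimated with this risk from $t$ observations in the other half. Mix the two estimates with weights proportional to the sizes of the halves. Joint convexity of $K$ and Lemma 3.1 finish the proof. ∎

NOTE. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) show that $r^*(n)\le CM/n$ for any family of $M\le n$ densities. Theorem 3.2 gives the same bound for $R^*(n)$.

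## 4. Existence of families with unbounded cost

### 4a. A logarithmic cost

**THEOREM 4.1.** *For all large $n$ there is a finite set with the following property. Let $\mu$ be its uniform distribution and $\mathscr F$ the convex family of all densities bounded by $n$. Then, for some $T$ and some norm,*
$$r(n)\le\frac{60}{\sqrt n},\qquad R(n)\ge\frac{c\log n}{\sqrt n\,\log\log n}.$$

PROOF. Put $\eta=1/\log n$ and $d_i=\lceil\log n\rceil^{8i}$. Let $J$ be the largest integer with $d_J\le n^{1/4}$, so that $J$ has order $\log n/\log\log n$.

A *path* is a sequence $(b,\sigma_1,\dots,\sigma_J)$ with $b\in\{0,1\}$ and $\sigma_i\in\{\pm1\}^{d_i}$. Its *node* at level $i$ is $v_i=(b,\sigma_1,\dots,\sigma_{i-1})$, for $1\le i\le J$. The nodes form two trees, with at most $4^{d_{i-1}}$ nodes at level $i$.

A sample point consists of an integer $a\in\{0,\dots,d_J-1\}$ and a sign $s_v$ for each node $v$. For $v$ at level $i$, put $Z_v=s_ve_{a\bmod d_i}$, where the $e_j$ are the coordinate vectors of $R^{d_i}$. Define
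$$T(p)=(T_v(p))_v,\qquad T_v(p)=\int Z_v\,p\,d\mu,\qquad \|y\|=\max_{\text{paths}}\sum_{i=1}^Jd_i^{-1/2}|\langle\sigma_i,y_{v_i}\rangle| .$$
Write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms.

*Lower bound for $R(n)$.* Let $X_1,\dots,X_n$ be i.i.d. from $\mu$, with sample means $\bar Z_v$. For each $b$, build a path by taking $\sigma_i$ to be the sign vector of $\bar Z_{v_i}$, with $+1$ at zeros. Let $p_j^{(b)}$ be uniform on the points that agree with $X_j$ in $a$ and in the signs along this path. This density is at most $d_J2^J\le n$.

The path depends only on the values that have been fixed. So, given $(p_j^{(b)})_{j\le n}$, the $X_j$ are independent with these densities. Let $b$ be a fair coin independent of the data. For any estimator,
$$E\|\hat T-T(\bar p^{(b)})\|\ge\tfrac12E\|T(\bar p^{(0)})-T(\bar p^{(1)})\|\ge\tfrac12\sum_id_i^{-1/2}E|\bar Z_{v_i}|_1 .$$
The sum is along the path with $b=0$, on which $T_v(\bar p^{(1)})=0$.

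The node $v_i$ is chosen without using signs at level $i$. Hence each coordinate $S$ of $n\bar Z_{v_i}$ has $ES^2=n/d_i$ and $ES^4\le4(n/d_i)^2$. By Hölder's inequality, $E|S|\ge\frac12\sqrt{n/d_i}$. Thus $R(n)\ge J/(4\sqrt n)$.

*Upper bound for $r(n)$.* Take three independent i.i.d. samples of size $n$ from $p$. Call an event negligible if its probability is at most $e^{-c(\log n)^2}$, uniformly in $p$. Call $v$ *heavy* if $|T_v|\ge1/n$. The coordinates of all the functions $\sqrt{d_i}Z_v$ are orthonormal, and $\int p^2\le n$. By Bessel's inequality, at most $n^3$ nodes are heavy.

Let $\pi_{ij}$ be the probability that $a\bmod d_i=j$. Let $\hat\pi_{ij}$ be its frequency in the first sample, and put $\lambda_{ij}=1+d_i\hat\pi_{ij}$. By Hoeffding's inequality, $d_i\pi_{ij}\le\lambda_{ij}$ for all $i,j$, outside a negligible event. Condition on such a first sample.

Divide coordinate $j$ of $Z_v$ by $\sqrt{\lambda_{ij}}$. Let $w_v$ be the mean of the resulting vector, and $w'_v,w''_v$ its averages over the other two samples. Then $|w_v|\le|T_v|$. Since $\sum_j\lambda_{ij}=2d_i$, also
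$$d_i^{-1/2}|T_v|_1\le\sqrt2\,|w_v|.\tag{4.1}$$
The inner product of the rescaled vector with a unit vector $u$ is bounded by 1 and has second moment at most $1/d_i$. For $0<x\le1$, Bernstein's inequality gives
$$\Pr\big(|\langle u,w'_v-w_v\rangle|>x/\sqrt n\big)\le2e^{-x^2d_i/4},\tag{4.2}$$
and likewise for $w''_v$.

Put $u_v=w'_v/|w'_v|$ (any unit vector if $w'_v=0$) and $\beta=\eta^3/12$. *Mark* $v$ if $\langle u_v,w''_v\rangle\ge2\beta/\sqrt n$. Outside a negligible event, the following two statements hold.

(i) Every marked node is heavy. Indeed, $\beta^2d_i\ge c\,d_{i-1}(\log n)^2$, so (4.2) and a union bound give $|\langle u_v,w''_v-w_v\rangle|\le\beta/\sqrt n$ at every node. A marked node then has $|w_v|\ge\beta/\sqrt n\ge1/n$.

(ii) Every node with $|w_v|\ge\eta/\sqrt n$ is marked. Such nodes are heavy, so there are at most $n^3$ of them. Apply (4.2) in the direction of $w_v$ with $x=\eta/2$, and in each coordinate direction with $x=(\log n)/\sqrt{d_i}$. This gives $\langle w'_v,w_v\rangle\ge|w_v|^2/2$ and $|w'_v|\le2|w_v|/\eta^2$. Hence $\langle u_v,w_v\rangle\ge3\beta/\sqrt n$, and the bound in (i) shows that $v$ is marked.

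*Keep* the marked nodes and their ancestors. Estimate $T_v$ by the third-sample mean $\bar Z_v$ at kept nodes, and by $0$ elsewhere. By Hoeffding's inequality,
$$\Pr\big(d_i^{-1/2}|\langle\sigma,\bar Z_v-T_v\rangle|>x/\sqrt n\big)\le2e^{-x^2d_i/2}.$$
Use this with $x=2$ for all pairs $(v,\sigma)$, of which there are at most $4^{d_i}$ at level $i$. Use it with $x=\eta$ for the at most $Jn^3$ pairs that are themselves heavy nodes or ancestors of heavy nodes. The union of the exceptional events is negligible.

On any path the kept nodes form an initial segment. The last kept node contributes at most $2/\sqrt n$ to the loss. By (i), each earlier one contributes at most $\eta/\sqrt n$. By (ii) and (4.1), each node not kept contributes at most $\sqrt2\eta/\sqrt n$. The total is at most $4/\sqrt n$.

The loss never exceeds $2J$, so $r(3n)\le5/\sqrt n$. Lemma 3.2 gives $r(n)\le60/\sqrt n$. ∎

### 4b. A quadratic cost in sample size

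**THEOREM 4.2.** *For every $\mathscr F$ and $T$, $R(n)\le2r(\lfloor\sqrt n\rfloor)$. Conversely, let $T(p)=p$ with the $L_1$ norm. For each $\varepsilon>0$ there is an $A$ such that, for all large $n$, some convex family on a finite set has*
$$r(\lceil A\sqrt n\rceil)\le\varepsilon,\qquad R(n)\ge1/8.$$

REMARK. The first statement is the classical birthday argument (see Diaconis and Freedman (1980)). Rare observations that identify a distribution were used by Ben-David, Bie, Kamath and Lechner (2023). Here they identify it only when they come in pairs.

PROOF. Draw $\lfloor\sqrt n\rfloor$ indices with replacement, and one observation from each corresponding $p_j$. This is an i.i.d. sample from $\bar p$. With probability at least $1/2$ the indices are distinct, and then it has the law of a random subsample of $X^n$. This proves the first statement.

For the converse, let $\Theta$ be the set of maps $\{0,1\}^n\to\{1,\dots,2^{n+1}\}$. The sample space has two parts. The first is $\{\pm1\}^\Theta$ with its uniform distribution, and on it we put $g_\theta(\omega)=1+\omega_\theta$. The second, with counting measure, consists of the triples $(j,b,\psi)$, where $\psi$ is the restriction of a member of $\Theta$ to $\{z:z_j=b\}$.

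Let $f_{\theta j}$ put mass $1/2$ on each of the two triples $(j,b,\theta|_{z_j=b})$, $b=0,1$. For $0<\delta\le1/2$, let $\mathscr F$ be the convex hull of the densities
$$p_{\theta j}=(1-\delta)g_\theta+\delta f_{\theta j},\qquad\theta\in\Theta,\ 1\le j\le n.$$

*Lower bound.* Let $\theta$ be uniform and $p_j=p_{\theta j}$. Give the statistician, for each $j$, both a draw from $g_\theta$ and a triple from $f_{\theta j}$. The triples reveal $\theta$ at all but one point of the cube, leaving $2^{n+1}$ equally likely candidates. Since $g_\theta\le2$, the other $n$ draws identify $\theta$ with probability at most $1/2$. Distinct $\theta$ give averages at $L_1$ distance at least $1-\delta\ge1/2$. Hence $R(n)\ge1/8$.

*Upper bound.* Let $p=\sum w_{\theta j}p_{\theta j}$ and $w_\theta=\sum_jw_{\theta j}$. Take two samples of size $m\le n$. Two triples with the same $j$ and opposite $b$ determine a member of $\Theta$. Let $S$ be the set of members so obtained from the first sample, so that $|S|\le m^2$.

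A Poisson($m/2$) sample size is at most $m$ with probability at least $1/2$. Hence, with $x_j=m\delta w_{\theta j}/4$,
$$\Pr(\theta\notin S)\le2\prod_{j=1}^n\big(1-(1-e^{-x_j})^2\big)\le2\exp\Big(-\frac{m^2\delta^2w_\theta^2}{64n}\Big).$$
For the last step, the logarithm $-x+\log(2-e^{-x})$ of a factor is concave, so each $x_j$ may be replaced by their mean. That mean is at most 1, and $1-e^{-x}\ge x/2$ on $[0,1]$. Since $xe^{-x^2}\le1/2$, it follows that
$$E\sum_{\theta\notin S}w_\theta^2\le\frac{8\sqrt n}{m\delta}.$$

For $\theta\in S$, let $\tilde w_\theta$ be the second-sample mean of $\omega_\theta/(1-\delta)$, counting triples as $0$. It is unbiased for $w_\theta$. Put $\hat w_\theta=(\tilde w_\theta-m^{-1/4})_+$ on $S$, and $\hat w_\theta=0$ elsewhere. By Hoeffding's inequality, except with probability at most $2m^2e^{-\sqrt m/8}$,
$$0\le w_\theta-\hat w_\theta\le\min(w_\theta,2m^{-1/4})\qquad(\theta\in S).$$
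So $E\sum_S(\hat w_\theta-w_\theta)^2\to0$ uniformly as $m\to\infty$.

Estimate $p$ by $(1-\delta)(1+\sum\hat w_\theta\omega_\theta)$ on the first part and by $0$ on the second. The $\omega_\theta$ are orthonormal, so
$$r(2m)\le\delta+\Big(\frac{8\sqrt n}{m\delta}+o(1)\Big)^{1/2}.$$
Choose $\delta$ small, and then take $m$ to be a large multiple of $\sqrt n$. ∎

## 5. Final Remarks

The estimators behind Theorems 3.1 and 3.2 come from the minimax theorem. We do not claim that they are easy to compute, or that a given i.i.d. estimator keeps its accuracy when the $p_j$ differ.

For densities bounded by $n$, Theorems 3.1 and 4.1 place the largest possible ratio $R(n)/r(n)$ between $c\log n/\log\log n$ and $C(\log n)^3$. The exact power of the logarithm remains open. The families of Section 4 vary with $n$, so they also leave open whether a constant suffices for each fixed family in Corollary 3.1.

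## References

A. R. Asadi, E. Abbe and S. Verdú (2018), 'Chaining mutual information and tightening generalization bounds', *Adv. Neural Inf. Process. Syst.* **31**.

S. Ben-David, A. Bie, G. Kamath and T. Lechner (2023), 'Distribution learnability and robustness', *Adv. Neural Inf. Process. Syst.* **36**; arXiv:2406.17814.

L. Birgé (1984), 'Sur un théorème de minimax et son application aux tests', *Probab. Math. Statist.* **3**, 259–282.

S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy (2026), 'Ratio covers of convex sets and optimal mixture density estimation', arXiv:2602.16142.

P. Diaconis and D. Freedman (1980), 'Finite exchangeable sequences', *Ann. Probab.* **8**, 745–764.

S. Garg, C. Pabbaraju, K. Shiragur and G. Valiant (2023), 'Testing with non-identically distributed samples', arXiv:2311.11194.

Y. Han and J. Niles-Weed (2024), 'Approximate independence of permutation mixtures', arXiv:2408.09341.

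Y. Han, A. Shetty and J. Shkrob (2026), 'An empirical Bayes perspective on heteroskedastic mean estimation', arXiv:2603.13499.

D. Haussler and M. Opper (1997), 'Mutual information, metric entropy and cumulative relative entropy risk', *Ann. Statist.* **25**, 2451–2492.

W. Hoeffding (1963), 'Probability inequalities for sums of bounded random variables', *J. Amer. Statist. Assoc.* **58**, 13–30.

A. Kontorovich (2026), 'A local-to-global principle for $f$-divergence homogenization', arXiv:2610.31164.

L. Le Cam (1986), *Asymptotic methods in statistical decision theory* (Springer, New York).

P. Raghavendra and N. Tan (2012), 'Approximating CSPs with global cardinality constraints using SDP hierarchies', *Proc. 23rd ACM–SIAM Symp. Discrete Algorithms*, 373–387.

R. S. Singh (1974), *Estimation of derivatives of the average of μ-densities and sequence compound estimation in exponential families* (Technical Report 318, Michigan State University).

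V. Susarla (1974), 'Rate of convergence in the sequence-compound squared-distance loss estimation problem for a family of *m*-variate normal distributions', *Ann. Statist.* **2**, 118–133.

V. Susarla and S. Kumar (1975), 'Estimation of partial derivatives of the average of densities belonging to a family of densities', *J. Austral. Math. Soc.* **20** (Series A), 230–241.

Y. Yang and A. Barron (1999), 'Information-theoretic determination of minimax rates of convergence', *Ann. Statist.* **27**, 1564–1599.

C.-H. Zhang (2009), 'Generalized maximum likelihood estimation of normal mixture densities', *Statist. Sinica* **19**, 1297–1318.
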